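\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\title{The Round Complexity of Horizon-Independent\\ Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang and Yang showed that a time-invariant Markov decision process with bounded total reward can be learned from a number of episodes that does not depend on the horizon $H$. Their learner fixes all its exploration policies in advance, and with $S$ states and $A$ actions it uses $S^{O(S)}A^{2S+6}$ episodes. We study how far this can be improved with $r$ rounds of adaptivity. For a fixed number $S$ of non-terminal states and $r<S$, the answer is $\widetilde\Theta(A^{1+(S-1)/r})$. A nearly linear dependence on $A$ is possible if and only if $r\ge 2S-1$, although $S$ rounds suffice when the number of episodes may grow polynomially with $H$. The hard instances are cycles in which every state can be the initial state, and their difficulty comes from the horizon. They also show that, with a uniform initial state, two actions and $O(\log H)$ states, the cost of learning in $r$ rounds is $H^{1/r\pm o(1)}$ episodes.
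\end{abstract}

\section{Introduction}

Consider episodic reinforcement learning (RL) in a Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$, time-invariant dynamics and total reward at most one. Jiang and Agarwal~\cite{JA18} asked whether the number of episodes needed to find a good policy must grow polynomially with $H$. Wang et al.~\cite{WDYK20} showed that polylogarithmic growth suffices, and Li, Wang and Yang~\cite{LWY21} removed $H$ altogether.

The learner of~\cite{LWY21} has a second notable property: it is non-adaptive. It runs a list of policies chosen before any data are seen, so all its episodes can be collected in parallel. At constant accuracy it uses $S^{O(S)}A^{2S+6}$ episodes. Later horizon-independent algorithms are polynomial in $S$ and $A$~\cite{ZJD22,ZZFD26}, but they revise their policies many times.

Some adaptivity is needed for a familiar reason. In a combination lock, the learner must find the right action in one state before it can see the next state. This obstacle is present at short horizons, and $S$ rounds of adaptivity overcome it. We ask whether long horizons create another one.
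\begin{center}
\emph{Does independence of the horizon have its own cost in adaptivity?\\ How many episodes are needed in $r$ rounds?}
\end{center}
We show that it does. To learn from few episodes, an agent must return to a state many times within one episode. Learning how to return takes almost twice as many rounds as learning how to arrive.

\subsection{Our Results}

We allow episodes to end early in a terminal state, and $S\ge2$ counts the other states. Under the convention of~\cite{LWY21}, where every state is counted, our upper bounds hold as stated and our hard instances have $S+1$ states. Define
\begin{equation}\label{eq:alpha}
\alpha(S,r)=\begin{cases}
1+\dfrac{S-1}{r} & 1\le r\le S-1,\\[2mm]
1+\dfrac{S-\ceil{r/2}}{\floor{r/2}+1} & S\le r\le 2S-2,\\[2mm]
1 & r\ge 2S-1.
\end{cases}
\end{equation}
For $r\le S-1$ let $\underline\alpha(S,r)=\alpha(S,r)$. For $S\le r\le 2S-2$ let
\begin{equation}\label{eq:lalpha}
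\underline\alpha(S,r)=\min\{\alpha(S,r),\,1+1/b\},\qquad b=\left\lceil\frac{\ceil{r/2}}{S-\floor{r/2}}\right\rceil .
\end{equation}
Our main result is a lower bound.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:ilower}
Let $r\le 2S-2$ and $H\ge 8S^rA^{S+r-1}$. Finding a $1/5$-optimal policy in $r$ rounds takes at least $A^{\underline\alpha(S,r)}/48$ episodes, even if the rewards are known and the initial state is uniform.
\end{theorem}

We complement it with an algorithm. For accuracy $\epsilon$ and failure probability $\delta$, write $\Lambda$ for a factor of the form $e^{O(\sqrt{S\ln(S/\epsilon)})}\,\poly(S,1/\epsilon,\ln(A/\delta))$. This factor does not depend on $H$.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:iupper}
For every $r\ge 1$ and $H\ge4S$, there is an $r$-round learner that uses $\Lambda A^{\alpha(S,r)}$ episodes, estimates the values of all non-stationary policies, and returns an $\epsilon$-optimal one.
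\end{theorem}

The two exponents agree for all $r\le S$ and for $r\in\{2S-3,2S-2\}$. In particular, the one-round bound of~\cite{LWY21} improves to $A^{S+o(S)}$ and no further. For $S<r<2S-3$ a gap can remain: there we determine the excess of the exponent over $1$ only up to a factor of two. That excess is always positive, so for fixed $S$,
\begin{center}
\emph{$\widetilde O(A)$ episodes suffice for all horizons if and only if $r\ge 2S-1$.}
\end{center}

This threshold is caused by the horizon. If a factor $H^{O(S)}$ is allowed, then $\widetilde O(A^{\ceil{S/r}})$ episodes suffice (Proposition~\ref{prop:short}). Thus $S$ rounds cost $\widetilde O(A)$ episodes at any fixed horizon, but $\Omega(A^{2-2/(S+1)})$ episodes at long horizons. The exponents of $A$ for $S=4$ are as follows.
\begin{center}
\begin{tabular}{l|ccccccc}
number of rounds & 1&2&3&4&5&6&7\\ \hline
fixed horizon (upper bound) & 4&2&2&1&1&1&1\\
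all horizons (exact) & 4&5/2&2&5/3&4/3&5/4&1
\end{tabular}
\end{center}

A uniform initial state rules out combination locks. In that case we can identify the dependence on $H$ itself, and it is polynomial for every fixed number of rounds.

\begin{theorem}[Informal version of Corollary~\ref{cor:horizon} and Theorem~\ref{thm:uniform}]
Fix $r$. For MDPs with a uniform initial state, two actions and at most $\log_2H$ states, the cost of finding a $1/5$-optimal policy in $r$ rounds is $H^{1/r\pm o(1)}$ episodes.
\end{theorem}

\subsection{Related Work}

After~\cite{LWY21}, Zhang, Ji and Du~\cite{ZJD22} obtained a horizon-independent bound that is polynomial in $S$ and $A$. They name adaptive data collection as one of the main differences between the two algorithms. Zhou, Zhang, Fazel and Du~\cite{ZZFD26} proved regret $\widetilde O(\sqrt{SAK}+S^8A^3)$ over $K$ episodes. Chen~\cite{Che26} showed that the minimax regret exceeds $\sqrt{SAK}$ by an unbounded, slowly growing factor. These three works place no limit on adaptivity.

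For one round, Xiao et al.~\cite{XLD22} proved a lower bound of order $A^{\min\{S-1,H\}}/\epsilon^2$ for data from a fixed logging policy. So the exponent in Theorem~\ref{thm:ilower} is not new for $r=1$, although its validity under a uniform initial state is. Learning in several rounds has mostly been studied for dynamics that change with the time step, where about $H$ rounds are necessary and sufficient~\cite{HCZ22,ZJZJ22,BLM26}. Barnea, Levy and Mansour~\cite{BLM26} show that the cost with $r$ rounds is exponential in $H/r$. Those lower bounds rest on states that are hard to reach. By Proposition~\ref{prop:short}, no family of instances with a fixed horizon can give an exponent above $\ceil{S/r}$ in our model. We credit the techniques we borrow in Section~\ref{sec:tech}.

\section{Preliminaries}

\paragraph{Markov Decision Processes.}
An MDP $M$ has a set $\cS$ of $S\ge2$ states, $A\ge2$ actions, and an absorbing state $\bot\notin\cS$ that gives no reward. An episode starts at $s_0\sim\mu$. At each time $t=0,\dots,H-1$ the agent picks an action $a_t$. It receives a reward drawn from $R(s_t,a_t)$ and, independently, moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. The learner does not know $P$, $R$ or $\mu$. We use the normalization of~\cite{JA18,LWY21}.

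\begin{assumption}[Bounded Total Reward]\label{ass}
Rewards are non-negative, and under every policy their sum over an episode is at most $1$ almost surely.
\end{assumption}

\paragraph{Policies.}
A \emph{policy} may be randomized and may depend on the history of its own episode. Its \emph{value} is its expected total reward, and it is \emph{$\epsilon$-optimal} if its value is within $\epsilon$ of the maximum. A \emph{non-stationary} policy is a deterministic function of $(t,s_t)$, and some such policy is optimal~\cite{Put94}. A \emph{stationary} policy is a deterministic function of $s_t$. There are $A^S$ stationary policies.

Let $\nu(s)$ be the number of times $t<H$ with $s_t=s$, and let $\nu(s,x)$ be the number of these with $s_{t+1}=x$. For a stationary policy $\pi$ and $u\in(0,1)$, the quantile $\cQ^\pi_u(s)$ is the largest integer $m\ge0$ with $\Pr^\pi[\nu(s)\ge m]\ge u$.

\paragraph{Rounds.}
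In each round, a learner chooses a list of policies from its own randomness and the data of earlier rounds. It then observes one episode of each. An \emph{$r$-round learner with $N$ episodes} always uses at most $r$ rounds and at most $N$ episodes in total. We do not restrict computation. The notation $\widetilde O$ and $\widetilde\Theta$ hides powers of $\log A$ and factors that depend on parameters declared fixed, including $\epsilon$ and $\delta$.

\section{Technical Overview}\label{sec:tech}

\paragraph{An Example with Two States.}
The agent alternates between states $1$ and $2$ and earns $1/H$ per step until it terminates. In state $1$, there are $\sqrt A$ unknown \emph{candidate} actions, and all others terminate at once. In state $2$, one action is safe and the others terminate with probability $A^{-1/2}$. One candidate is safe, and the others terminate with a far smaller probability, which is still large compared with $1/H$.

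Testing an action in state $2$ takes about $\sqrt A$ visits. In the first round an episode supplies $O(1)$ such visits on average, so finding the safe action costs about $A^{3/2}$ episodes. A learner that spends less enters the second round knowing at most the set of candidates. Now an episode lasts long enough to test one candidate only if it guesses the safe action of state $2$. Testing all candidates again costs $A^{3/2}$ episodes. The choice in state $2$ has been charged to both rounds.

\paragraph{The General Lower Bound.}
We place $S$ states on a cycle and eliminate actions at a decreasing sequence of termination rates. Frequent failures hide rare ones, so a single state can present a new obstacle at each of several rates. This is how $S$ states delay the learner for $2S-2$ rounds. The analysis replaces the instance in each round by one that omits its deeper levels, as in Nemirovski's lower bound for parallel optimization~\cite{Nem94}.

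\paragraph{Shrinking the Set of Policies.}
As in~\cite{LWY21}, it is enough to sample each state-action pair as often as any stationary policy would. By replaying stored transitions, an idea used in~\cite{WDYK20}, the learner can tell which policies still need data. It runs about $X$ of them, chosen at random. A policy survives only if it beats the whole sample on one of the $SA$ pairs, so the set shrinks by a factor of about $X/(SA)$. This is the sampling argument of Clarkson~\cite{Cla95}.

\paragraph{Removing the Factor $A$.}
That step makes no progress when $X$ is close to $A$. However, the ability to return from $x$ to $s$ does not depend on the action taken at $s$. We therefore spend one round selecting good routes and a second round testing every action with those routes. Only $S^2$ quantities are now compared, and the set shrinks by $X/S^2$. The routes play the role of pivots in randomized parallel selection~\cite{Rei85}. With $X\approx A$, a total of $S-1$ such steps leaves $A$ policies, and one more round runs them all.

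\section{Lower Bounds}

Section~\ref{sec:instances} builds a hard distribution from any schedule of eliminations. Section~\ref{sec:schedule} chooses the schedule.

\subsection{The Hard Instances}\label{sec:instances}

A \emph{schedule} is a pointwise non-increasing sequence of maps $n_0,\dots,n_{2r}:\cS\to\{1,\dots,A\}$, together with states $z_1,\dots,z_r$ that need not be distinct. We require that
\[
n_0\equiv A,\qquad n_{2r}\equiv1,\qquad n_{2i}(s)=n_{2i-1}(s)\ \text{ for } s\ne z_i,\qquad n_{2r-1}(z_r)\ge2 .
\]
The step from $n_{2i-2}$ to $n_{2i-1}$ is the $i$-th \emph{sieve}, and the step from $n_{2i-1}$ to $n_{2i}$ is the $i$-th \emph{gate}. Write $|n|=\prod_s n(s)$ and $n_{-1}=n_0$, and set
\[
\rho_i=\frac{|n_{2i-1}|}{|n_{2i-3}|},\qquad g_i=\frac{|n_{2i}|}{|n_{2i-1}|},\qquad W_i=\frac1{\rho_ig_i},\qquad W=\min_{1\le i\le r}W_i .
\]
Thus $W_i$ is the total shrinkage over gate $i-1$ (if $i\ge2$), sieve $i$ and gate $i$. Define non-increasing rates by
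\[
p_1=1,\qquad p_{2i}=\rho_i\,p_{2i-1},\qquad p_{2i+1}=g_i\,p_{2i}/S .
\]

We draw an MDP $M$ as follows. Let $C_{-1}(s)=C_0(s)$ be the set of all actions. For $j=1,\dots,2r$, independently for each $s$, let $C_j(s)$ be a uniformly random subset of $C_{j-1}(s)$ of size $n_j(s)$. The states form a cycle and $\mu$ is uniform. Every action at a state of $\cS$ gives reward $1/H$ and leads either to the next state or to $\bot$. An action in $C_{j-1}(s)\setminus C_j(s)$ leads to $\bot$ with probability $p_j$. The single action in $C_{2r}(s)$ never does. Assumption~\ref{ass} holds, and the optimal value is $1$.

We also define truncated instances $M_1,\dots,M_r$. In $M_i$, actions outside $C_{2i-1}(s)$ behave as in $M$. Actions in $C_{2i-1}(s)$ terminate with probability $p_{2i}$ if $s=z_i$, and never otherwise. So $M_i$ depends only on $C_0,\dots,C_{2i-1}$. Moreover, every action at $z_i$ terminates in $M_i$ with probability at least $p_{2i}$.

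Until termination, an episode reveals nothing beyond its initial state. Given that state and the coins of the policy, the policy is therefore a fixed sequence of state-action pairs, which we call a \emph{plan}. We extend plans arbitrarily beyond time $H$ and divide them into \emph{laps} of $S$ steps. Each lap visits each state once. We couple episodes in different instances through independent uniform variables $\xi_t\in[0,1]$, terminating at time $t$ when $\xi_t$ is below the termination probability.

The first lemma says that a plan which knows nothing from gate $i-1$ onward is unlikely to notice gate $i$.

\begin{lemma}\label{lem:couple}
Condition on $C_{-1},\dots,C_{2i-3}$ and fix a plan. Its coupled episodes in $M$ and $M_i$ differ with probability at most $4/W_i$.
\end{lemma}
\begin{proof}
We first bound the expected number of laps begun in $M_i$. Call a lap \emph{clean} if its action at every $s$ lies in $C_{2i-1}(s)$. Given all the sets, a lap that is not clean ends the episode with probability at least $p_{2i-1}$. So the expected number of such laps begun is at most $1/p_{2i-1}=\rho_i/p_{2i}$.

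A fixed lap is clean with probability at most $\rho_i$. Whatever the sets are, the $k$-th lap is begun with probability at most $(1-p_{2i})^{k-1}$, since every lap visits $z_i$. So the expected number of clean laps begun is also at most $\rho_i/p_{2i}$.

Now condition on $C_0,\dots,C_{2i-1}$ and on the event that a given lap is begun in $M_i$. This event is independent of the later sets and of the variables $\xi_t$ of that lap. At $z_i$, the two termination probabilities differ only if the planned action lies in $C_{2i}(z_i)$. That has probability at most $g_i$, and the difference is then at most $p_{2i}$. At any other state we have $C_{2i}(s)=C_{2i-1}(s)$, so the difference is at most $p_{2i+1}$. Hence some $\xi_t$ of the lap falls between the two termination probabilities with probability at most $g_ip_{2i}+Sp_{2i+1}=2g_ip_{2i}$.

Summing over laps gives $(2\rho_i/p_{2i})\cdot 2g_ip_{2i}=4/W_i$.
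\end{proof}

Applying this in every round gives a lower bound in terms of $W$.

\begin{lemma}\label{lem:width}
Let $H\ge8S^rA^{S+r-1}$. Over the draw of $M$, an $r$-round learner with $N$ episodes returns a $1/5$-optimal policy with probability at most $1/2+4N/W$.
\end{lemma}
\begin{proof}
Consider a hybrid experiment in which the episodes of round $i$ are run in $M_i$. The plans of round $i$ then depend on the sets only through $C_{-1},\dots,C_{2i-3}$. Couple the hybrid and real experiments using the same coins, initial states and uniform variables. They agree until some plan of the hybrid experiment has different episodes in $M$ and $M_i$. By Lemma~\ref{lem:couple}, this happens with probability at most $4N/W$.

Let $a^*$ be the element of $C_{2r}(z_r)$. In the hybrid experiment, given $C_0,\dots,C_{2r-1}$ and the output policy, $a^*$ is uniform on at least two actions, and it determines $M$. It remains to show that a policy is $1/5$-optimal for at most one value of $a^*$.

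We have $\prod_i\rho_i=|n_{2r-1}|/A^S\ge2A^{-S}$ and $g_i\ge1/A$. Hence $p_{2r}\ge2A^{-S}(SA)^{1-r}$ and $H\ge16S/p_{2r}$. Put $L=\floor{H/(4S)}\ge3/p_{2r}$. Fix a plan and two possible values of $a^*$. One of them is avoided at $z_r$ in at least half of the first $L$ laps. In the corresponding instance, the plan survives these laps with probability at most $e^{-p_{2r}L/2}<1/4$, and it earns at most $1/4$ during them. So its values in the two instances sum to at most $3/2$. The same holds for any policy, by averaging over plans. Both values cannot be at least $4/5$.
\end{proof}

\subsection{Choosing the Schedule}\label{sec:schedule}

Each gate but the last is counted in two of the numbers $W_i$, so we make the gates as large as possible. Call a gate \emph{full} if it reduces a state from $A$ actions to one.

\begin{theorem}\label{thm:lower}
Let $1\le r\le2S-2$ and $H\ge8S^rA^{S+r-1}$. Suppose an $r$-round learner with $N$ episodes returns a $1/5$-optimal policy with probability at least $2/3$ on every MDP that has uniform $\mu$ and reward $1/H$ at every state of $\cS$. Then $N\ge A^{\underline\alpha(S,r)}/48$.
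\end{theorem}
\begin{proof}
Lemma~\ref{lem:width} gives $N\ge W/24$. We construct a schedule with $W\ge A^{\underline\alpha}/2$.

\paragraph{Case I: $r\le S-1$.}
Here $\alpha=1+(S-1)/r\ge2$. Use $r$ distinct states for $r$ full gates. The sieves act on the other $S-r$ states, one state after another. Put $y_i=(\alpha-1)+(i-1)(\alpha-2)$, so that $y_r=S-r$. After sieve $i$, the first $\floor{y_i}$ of these states have size $1$. The next, if there is one, has size $\ceil{A^{1-y_i+\floor{y_i}}}$, and the rest have size $A$. The product of these sizes lies between $A^{S-r-y_i}$ and twice that number. Therefore $W_1\ge A\cdot A^{\alpha-1}/2$, and $W_i\ge A^2\cdot A^{\alpha-2}/2$ for $i\ge2$.

\paragraph{Case II: $S\le r\le2S-2$.}
Let $x=\underline\alpha-1>0$. Sieves $2,\dots,r-1$ change nothing. Consider the $r$ steps
\[
\text{sieve }1,\ \text{gate }1,\ \text{gate }2,\ \dots,\ \text{gate }r-1 .
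\]
We make them alternately \emph{partial} and full, starting with a partial step. The $\floor{r/2}$ full gates use distinct states. The $\ceil{r/2}$ partial steps are distributed over the other $S-\floor{r/2}$ states, at most $b$ to each, which~\eqref{eq:lalpha} permits. The $j$-th partial step at a state reduces its size to $\ceil{A^{1-jx}}$. This is well defined because $bx\le1$, and it shrinks the size by a factor of at least $A^x/2$. For $i<r$, the number $W_i$ spans one full and one partial step, so $W_i\ge A^{1+x}/2$.

Before gate $r-1$ there are $\ceil{r/2}-1$ full steps and $\floor{r/2}$ partial steps. Since $x\le\alpha-1$, definition~\eqref{eq:alpha} gives
\[
W_r=|n_{2r-3}|\ge A^{S-\ceil{r/2}+1-\floor{r/2}x}\ge A^{1+x}.
\]
Gate $r-1$ divides this product by at most $A$, so afterwards some state still has size at least $2$. Take it as $z_r$. Sieve $r$ reduces all other states to size $1$, and gate $r$ reduces $z_r$ to size $1$.
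\end{proof}

We now compare the exponents in Case II. The ratio $\ceil{r/2}/(S-\floor{r/2})$ lies between $1$ and $1/(\alpha-1)$. Hence $\underline\alpha-1\ge(\alpha-1)/2$. Also $\underline\alpha=\alpha$ when $r=S$, where $b=1$. The same holds whenever $1/(\alpha-1)$ is an integer, which includes $r=2S-3$ and $r=2S-2$.

Letting $S$ grow with $H$ turns the theorem into a polynomial lower bound in the horizon.

\begin{corollary}\label{cor:horizon}
Fix $r$. For all large $H$ there is $S\le\log_2H$ such that, with $A=2$, every learner as in Theorem~\ref{thm:lower} has $N=\Omega(H^{1/r}/\log H)$.
\end{corollary}
\begin{proof}
Take the largest $S$ with $8S^r2^{S+r-1}\le H$. For large $H$ we have $S>r$. By maximality, $2^{(S+r-1)/r}>(H/16)^{1/r}/(S+1)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Reaching and Returning}\label{sec:tools}

This section prepares the upper bounds. Section~\ref{sec:visits} relates visit counts to discounted hitting times, following the approach of~\cite{LWY21,ZJD22}. Section~\ref{sec:perturb} shows how many samples make the empirical model accurate.

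Assume $H\ge4S$ and $\epsilon,\delta\in(0,1/2]$. For a large absolute constant $C_0$, set
\begin{gather*}
\eta=\frac{\epsilon}{10S},\quad \lambda=\sqrt{2S\ln(2/\eta)},\quad \gamma=e^{-\lambda/H},\quad u=\frac{\eta e^{-2\lambda}}{440},\quad v=\frac u{4S},\\
\iota=C_0S\ln\frac{A}{v\delta},\qquad K=\ceil{\iota^2/v^3},\qquad J=\ceil{10^6S^3\iota^2K/v}.
\end{gather*}
Then $1\le\lambda\le\iota$. Only $\gamma$ depends on $H$, and any fixed polynomial in $S,1/v,\iota,K,J$ has the form $\Lambda$.

Call an event \emph{likely} if it fails with probability at most $2e^{-\iota}$, conditionally on earlier rounds where appropriate. Each of our analyses uses at most $\iota^{O(1)}(A/v)^{O(S)}$ likely events. For large $C_0$, they all hold with probability at least $1-\delta$. Lemmas about the learner's data are stated on this event.

\subsection{Visit Counts}\label{sec:visits}

Let $\tau_s=\min\{t\ge0:s_t=s\}$, where the process is continued beyond time $H$. For a stationary policy $\pi$, put $q^\pi(s)=\Pr^\pi[\tau_s<H]$. The following growth inequality is a special case of the horizon-truncation lemma of~\cite{ZZFD26}, which sharpens Lemma~4.6 of~\cite{LWY21}. We include a proof, using a potential function from~\cite{ZZFD26}.

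\begin{lemma}\label{lem:growth}
For a stationary policy and $t\ge1$, we have $\Pr[\tau_s<t-1]\ge(1-S/t)\Pr[\tau_s<t]$.
\end{lemma}
\begin{proof}
For $x\in\cS$ let $V_t(x)=\Pr_x[\tau_s<t]$. Then $V_0=0$ and $V_{t+1}=\mathbf 1_s+BV_t$, where $B$ is the transition matrix on $\cS$ with row $s$ set to zero. We claim that
\[
t\,(V_t-V_{t-1})(x)\le\sum_{y\in\cS}\min\{V_t(x),V_t(y)\}.
\]
This is clear for $t=1$. If it holds for $t$, then applying the substochastic matrix $B$ gives
\[
t\,(V_{t+1}-V_t)(x)\le\sum_y\min\{BV_t(x),V_t(y)\}\le\sum_y\min\{V_{t+1}(x),V_t(y)\}.
\]
The term $y=x$ on the right is $V_t(x)$. Add $(V_{t+1}-V_t)(x)$ to both sides and use $V_t\le V_{t+1}$ to obtain the claim for $t+1$. Finally, the sum in the claim is at most $SV_t(x)$. Average over $x\sim\mu$.
\end{proof}

A \emph{loop policy} for $(s,a)$ is given by stationary policies $\sigma_0$ and $\sigma_x$ for $x\in\cS\setminus\{s\}$. It follows $\sigma_0$ until it first reaches $s$, and it always plays $a$ at $s$. Whenever it moves from $s$ to $x$, it follows $\sigma_x$ until it is back at $s$. Its return times to $s$ are i.i.d.\ copies of a variable $T\in\{1,2,\dots,\infty\}$. We define its \emph{loss} as $\theta=1-\E\gamma^T$. Writing $h^\sigma_s(x)=1-\E^\sigma_x\gamma^{\tau_s}$, we have
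\begin{equation}\label{eq:loss}
\theta=1-\gamma+\gamma P(\bot\mid s,a)+\gamma\sum_{x\in\cS\setminus\{s\}}P(x\mid s,a)\,h^{\sigma_x}_s(x).
\end{equation}
A stationary policy $\pi$ is a loop policy for $(s,\pi(s))$, and we write $\theta^\pi(s)$ for its loss. The next lemma says that a typical number of visits is about $1/\theta$.

\begin{lemma}\label{lem:visits}
(a) A loop policy for $(s,a)$ with loss $\theta$ has $\nu(s)\ge1/(8S\theta)$ with probability at least $q^{\sigma_0}(s)/110$.

(b) Under a stationary policy $\pi$, each of the inequalities $\nu(s)\,\theta^\pi(s)\le3\iota$ and $\nu(s,x)\,h^\pi_s(x)\le3\iota$, for $x\in\cS\setminus\{s\}$, fails with probability at most $e^{-\iota}$.
\end{lemma}
\begin{proof}
(a) Let $\ell=\floor{H/S}$, so that $H/(2S)\le\ell\le H/2$. Lemma~\ref{lem:growth} gives
\[
\Pr[\tau_s<H-\ell]\ge(1-2S/H)^\ell\, q^{\sigma_0}(s)\ge e^{-4}q^{\sigma_0}(s).
\]
Let $m=\floor{1/(8S\theta)}$. Since $1-\gamma^\ell\ge1/(4S)$, Markov's inequality gives
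\[
\Pr[T_1+\dots+T_m\ge\ell]\le\frac{1-(1-\theta)^m}{1-\gamma^\ell}\le4Sm\theta\le\frac12 .
\]
So there are at least $m+1$ visits with probability at least $e^{-4}q^{\sigma_0}(s)/2$.

(b) The event $\nu(s)>m$ requires $m$ returns within $H$ steps. Its probability is at most $\gamma^{-H}(1-\theta^\pi(s))^m\le e^{\lambda-m\theta^\pi(s)}$. Take $m=\ceil{(\lambda+\iota)/\theta^\pi(s)}$. Similarly, $\nu(s,x)>m$ requires $m$ journeys from $x$ to $s$, and the same argument applies with $h^\pi_s(x)$.
\end{proof}

One stationary policy maximizes $\E_x\gamma^{\tau_s}$ among all policies, simultaneously for all $x$~\cite{Put94}. Its action at $s$ is irrelevant. Let $\pi_{s,a}$ be this policy with action $a$ at $s$, and define
\[
\theta^*(s,a)=\theta^{\pi_{s,a}}(s),\qquad m(s,a)=\ceil{1/(8S\theta^*(s,a))}.
\]
Call $s$ \emph{reachable} if some policy has $\Pr[\tau_s<H]\ge\eta$. We show that $\pi_{s,a}$ collects $m(s,a)$ samples at such a state, and that no policy can use many more.

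\begin{lemma}\label{lem:stationary}
(a) If $s$ is reachable, then $\cQ^{\pi_{s,a}}_u(s)\ge m(s,a)$ for every $a$.

(b) For every policy and every $s$, we have $\E\sum_{t<H}\I[s_t=s]\,\theta^*(s,a_t)\le1+\lambda$.
\end{lemma}
\begin{proof}
(a) By optimality, $\E\gamma^{\tau_s}\ge\eta e^{-\lambda}$ under $\pi_{s,a}$. Let $t=\ceil{H(1+\ln(2/\eta)/\lambda)}$. Then $\gamma^t\le\eta e^{-\lambda}/2$, so $\Pr[\tau_s<t]\ge\eta e^{-\lambda}/2$. Going from $t$ down to $H$ with Lemma~\ref{lem:growth} leaves a fraction at least $e^{-2S(t-H)/H}\ge e^{-\lambda-1/2}$ of this probability. Hence $q^{\pi_{s,a}}(s)\ge\eta e^{-2\lambda}/4=110u$. Apply Lemma~\ref{lem:visits}(a).

(b) Let $w(x)=\max\E_x\gamma^{\tau_s}\in[0,1]$, with $w(\bot)=0$. For $x\ne s$ and any $a$, we have $\gamma\sum_yP(y\mid x,a)w(y)\le w(x)$. For $x=s$, the left side equals $w(s)-\theta^*(s,a)$. Therefore
\[
\E\big[\I[s_t=s]\,\theta^*(s,a_t)\big]\le\E[w(s_t)-w(s_{t+1})]+1-\gamma .
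\]
Sum over $t<H$ and use $H(1-\gamma)\le\lambda$.
\end{proof}

\subsection{Perturbation Analysis}\label{sec:perturb}

We realize the environment by independent \emph{tapes}. One tape holds i.i.d.\ initial states. Each pair $(s,a)$ has a tape of i.i.d.\ rewards and next states, and each use of the pair reads the next unread entry. Let $c(s,a)$ be the number of entries read so far.

The empirical model $\widehat M$ uses the first $K$ initial states for $\widehat\mu$, and the empirical transition frequencies and mean rewards of each pair. A pair with $c(s,a)=0$ leads to $\bot$ with reward zero. As in~\cite{LWY21}, we compare the laws of whole trajectories.

\begin{lemma}\label{lem:model}
Suppose at least $K$ episodes have been run, and $c(s,a)\ge Km(s,a)$ for every reachable $s$ and every $a$. Then, for every non-stationary policy, the laws of its state-action trajectory in $M$ and $\widehat M$ are within total variation distance $\epsilon/2$. Its values in the two models differ by at most $\epsilon/2$.
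\end{lemma}
\begin{proof}
Sample means form a reverse martingale. By Doob's maximal inequality, the Chernoff bound for a fixed sample size $c_0$ therefore holds for the supremum over all sample sizes $c\ge c_0$. Take $c_0=Km(s,a)$. For each transition probability $p$, it is likely that all these estimates satisfy
\[
(\sqrt{\widehat p}-\sqrt p)^2\le\mathrm{kl}(\widehat p,p)\le\iota/c_0 .
\]
Write $d(p,p')=1-\sum_x\sqrt{p(x)p'(x)}$ for distributions $p,p'$. At every reachable state we obtain
\[
d(s,a):=d\big(\widehat P(\cdot\mid s,a),P(\cdot\mid s,a)\big)\le8S^2\iota\,\theta^*(s,a)/K .
\]
Likewise $d(\widehat\mu,\mu)\le S\iota/K$. The mean reward at a reachable state has error at most $\overline R(s,a)\sqrt{\iota/K}$, where $\overline R(s,a)$ is the essential supremum of $R(s,a)$.

Let $\beta=\epsilon^2/200$. Along a trajectory, keep the running sum of $d(\widehat\mu,\mu)$ and the numbers $d(s_t,a_t)$. Stop just before a transition if the current state is an unreachable state of $\cS$, or if this transition would take the sum above $\beta$. The Hellinger affinity of the two stopped laws is at least $1-\beta$. This follows by backward induction on the remaining budget $\beta'$, because $(1-d)(1-(\beta'-d))\ge1-\beta'$. So the stopped laws are within total variation distance $\sqrt{2\beta}=\epsilon/10$.

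By Lemma~\ref{lem:stationary}(b), the expected running sum in $M$, counting only reachable states, is at most $17S^3\iota^2/K\le\beta\epsilon/10$. The probability of stopping early in $M$ is thus at most $\epsilon/10+S\eta=\epsilon/5$. Hence the full laws are within distance $3\epsilon/10$.

By Assumption~\ref{ass} and the independence of rewards and transitions, $\sum_t\overline R(s_t,a_t)\le1$ on every trajectory that is possible in $M$. A trajectory of $\widehat M$ is possible in $M$ until it enters $\bot$. So the sum of empirical rewards lies in $[0,1]$ in both models. Changing the dynamics then changes the value by at most $3\epsilon/10$. Changing the rewards changes it by at most $\sqrt{\iota/K}+S\eta\le\epsilon/5$.
\end{proof}

\section{Algorithms with Few Rounds}

Section~\ref{sec:retire} shows how to recognize policies that need no more data. Section~\ref{sec:shrink} uses this to prove Theorem~\ref{thm:iupper}. Section~\ref{sec:special} treats uniform initial states and short horizons. To \emph{run} a policy means to collect $J$ episodes of it, unless another number is given.

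\subsection{Retiring Policies}\label{sec:retire}

Call a stationary policy $\pi$ \emph{covered} if $c(s,\pi(s))\ge K\cQ^\pi_v(s)$ for all $s$. Running $\pi$ covers it. Indeed, each episode has $\nu(s)\ge\cQ_v^\pi(s)$ with probability at least $v$, so it is likely that $Jv/2\ge K$ episodes do.

The learner cannot check this condition directly, and uses the following test instead. Split the tapes into $K$ independent \emph{tables}. Table $k$ contains the $k$-th initial state and, for each pair, the entries whose index is $k$ modulo $K$. The $k$-th \emph{replay} of $\pi$ is the episode of $\pi$ generated from the beginning of table $k$. For fixed $\pi$, the replays are $K$ independent episodes.

A replay is \emph{complete} if it visits each $s$ at most $\floor{c(s,\pi(s))/K}$ times. After $K$ episodes, the learner can decide completeness using only entries it has read. We \emph{retire} $\pi$ if at most $uK/2$ of its replays are incomplete. This test is accurate enough in both directions.

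\begin{lemma}\label{lem:retire}
Every covered policy is retired. Every retired policy satisfies $c(s,\pi(s))\ge K\cQ^\pi_u(s)$ for all $s$.
\end{lemma}
\begin{proof}
For each $\pi$ and $s$, Hoeffding's inequality makes two events likely: at most $2vK$ replays have $\nu(s)>\cQ^\pi_v(s)$, and more than $uK/2$ replays have $\nu(s)\ge\cQ^\pi_u(s)$. These events concern only the tapes and do not depend on the counts $c$. By the first, a covered policy has at most $2SvK=uK/2$ incomplete replays. By the second, a retired policy has, for each $s$, a complete replay with $\nu(s)\ge\cQ^\pi_u(s)$.
\end{proof}

\subsection{Shrinking the Set of Policies}\label{sec:shrink}

Let $U$ be the set of stationary policies not yet retired, and put $X=S^2A^{\alpha(S,r)}$. A \emph{single step} takes one round. It draws $\ceil{\iota X}$ policies from $U$, independently and uniformly, and runs each of them. Both kinds of step in this section do nothing if $U$ is empty.

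Fix a function $f$ on $U$. It is likely that the sample contains one of the $\ceil{|U|/X}$ policies with the largest values of $f$. In that case,
\begin{equation}\label{eq:top}
\text{fewer than $|U|/X$ policies of $U$ have a larger value of $f$ than every sampled policy.}
\end{equation}
The learner does not need to know $f$.

\begin{lemma}\label{lem:single}
After a single step, at most $A^{1-\alpha}|U|$ policies are not retired.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:top} to the $SA$ functions $\pi\mapsto\I[\pi(s)=a]\,\cQ^\pi_v(s)$. The sampled policies are covered, and hence so is every policy that is an exception for none of these functions. There are at most $SA|U|/X\le A^{1-\alpha}|U|$ exceptions.
\end{proof}

A \emph{double step} takes two rounds. The first is a single step, from which the learner selects the following sampled policies for each $s$:
\begin{itemize}
\item a policy $\sigma_{s,0}$ that visited $s$ in the largest number of its $J$ episodes;
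\item for each $x\in\cS\setminus\{s\}$, the policy $\sigma_{s,x}$ of an episode with the largest $\nu(s,x)$.
\end{itemize}
In the second round, for every pair $(s,a)$, the learner runs the loop policy built from these policies. This gains a further factor of $A$.

\begin{lemma}\label{lem:double}
After a double step, at most $A^{-\alpha}|U|$ policies are not retired.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:top} to the $S$ functions $\pi\mapsto q^\pi(s)$ and to the $S(S-1)$ functions
\[
F_{s,x}(\pi)=\I[q^\pi(s)\ge v]\,\frac{P(x\mid s,\pi(s))}{\theta^\pi(s)},\qquad x\in\cS\setminus\{s\}.
\]
There are at most $S^2|U|/X=A^{-\alpha}|U|$ exceptions. We show that all other policies in $U$ become covered.

Let $F$ be the maximum of $F_{s,x}$ over the sample, attained at $\pi'$. We first claim that
\begin{equation}\label{eq:pivot}
F\cdot h^{\sigma_{s,x}}_s(x)\le64S\iota .
\end{equation}
This is trivial if $F\le64S\iota$, so suppose not. Let $k=\ceil{1/(8S\theta^{\pi'}(s))}$. By Lemma~\ref{lem:visits}(a), an episode of $\pi'$ visits $s$ at least $k$ times with probability at least $v/110$. The next $k$ entries on the tape of $(s,\pi'(s))$ contain at least $F/(8S)\ge8\iota$ copies of $x$ in expectation. They contain fewer than $F/(16S)$ copies with probability at most $e^{-\iota}\le v/220$. So an episode of $\pi'$ has $\nu(s,x)\ge F/(16S)$ with probability at least $v/220$, and it is likely that one of its $J$ episodes does. The episode that defines $\sigma_{s,x}$ has at least this count. By Lemma~\ref{lem:visits}(b), we may assume that every episode of the round satisfies $\nu(s,x)h^\sigma_s(x)\le3\iota$, where $\sigma$ is its policy. This proves~\eqref{eq:pivot}.

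Now let $\pi\in U$ be a policy that is not an exception. Fix $s$ and put $a=\pi(s)$. If $q^\pi(s)<v$, then $\cQ^\pi_v(s)=0$ and nothing is required at $s$. Otherwise some sampled policy reaches $s$ with probability at least $v$. Each observed frequency is likely to be within $v/4$ of its mean, so $q^{\sigma_{s,0}}(s)\ge v/2$.

Let $\theta$ be the loss of the loop policy run for $(s,a)$. In~\eqref{eq:loss}, the part $1-\gamma+\gamma P(\bot\mid s,a)$ is at most $\theta^\pi(s)$. By~\eqref{eq:pivot}, each term of the sum is at most $64S\iota\,\theta^\pi(s)$. Hence $\theta\le65S^2\iota\,\theta^\pi(s)$. By Lemma~\ref{lem:visits}(a), it is likely that at least $Jv/440$ episodes of this loop policy have $\nu(s)\ge1/(8S\theta)$. Thus
\[
c(s,a)\ge\frac{Jv}{440}\cdot\frac1{520S^3\iota\,\theta^\pi(s)}\ge\frac{3\iota K}{\theta^\pi(s)}\ge K\cQ^\pi_v(s).
\]
The last inequality follows from Lemma~\ref{lem:visits}(b) and $e^{-\iota}<v$.
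\end{proof}

Algorithm~\ref{alg} combines the two kinds of step. We may assume $r\le2S-1$, since further rounds can be left unused.

\begin{algorithm}[htb]
\caption{Learning in $r$ Rounds}\label{alg}
\begin{algorithmic}[1]
\State Let $U$ be the set of all stationary policies; after each step, delete the retired ones
\If{$r\le S-1$}
\State Perform $r-1$ single steps
\Else
\State Perform $\ceil{r/2}-1$ double steps, followed by one single step if $r$ is even
\EndIf
\State If $|U|\le A^{\alpha(S,r)}$, run every policy in $U$ \label{line:last}
\State \Return $\widehat M$ and an optimal non-stationary policy of $\widehat M$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $H\ge4S$. Algorithm~\ref{alg} uses at most $r$ rounds and $\Lambda A^{\alpha(S,r)}$ episodes. With probability at least $1-\delta$, the value of every non-stationary policy in $\widehat M$ is within $\epsilon/2$ of its true value, and the returned policy is $\epsilon$-optimal.
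\end{theorem}
\begin{proof}
Each round runs at most $\ceil{\iota X}$ policies, because $SA\le X$. This gives the bound on the number of episodes. Put $k=\ceil{r/2}$. By Lemmas~\ref{lem:single} and~\ref{lem:double}, at Line~\ref{line:last} the quantity $\log_A|U|$ is at most
\[
\begin{cases}
S-(r-1)(\alpha-1) & \text{if } r\le S-1,\\
S-(k-1)\alpha & \text{if } r=2k-1\ge S,\\
S-(k-1)\alpha-(\alpha-1) & \text{if } r=2k\ge S.
\end{cases}
\]
In these cases $\alpha$ equals $1+(S-1)/r$, $S/k$ and $(S+1)/(k+1)$, respectively, and each expression equals $\alpha$. So the last round runs all remaining policies, and every stationary policy ends up retired. Applying Lemmas~\ref{lem:retire} and~\ref{lem:stationary}(a) to $\pi_{s,a}$ gives $c(s,a)\ge Km(s,a)$ for every reachable $s$ and every $a$. Lemma~\ref{lem:model} completes the proof.
\end{proof}

\subsection{Uniform Initial States and Short Horizons}\label{sec:special}

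With a uniform initial state, the learner can lengthen its effective horizon by a factor $H^{1/r}$ in each round. For $S\le\log_2H$ and constant $A,\epsilon,\delta$, we have $\Lambda=H^{o(1)}$, so the next bound matches Corollary~\ref{cor:horizon}.

\begin{theorem}\label{thm:uniform}
If $\mu$ is uniform and $H\ge4S$, then $\Lambda AH^{1/r}$ episodes in $r$ rounds suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper} we may assume $r\le2S-1$. We may also assume $\epsilon\le1/(220S)$, since this does not change the form of $\Lambda$. Let $H_j=\min\{H,\ceil{4SH^{j/r}}\}$. Let $\theta^*_j$ and $m_j$ be the functions $\theta^*$ and $m$ for horizon $H_j$. Since $\theta_0^*\ge1-e^{-1/(4S)}$, we have $m_0\equiv1$. The inequality $1-y^k\le k(1-y)$, for $k\ge1$ and $y\in[0,1]$, gives $\theta_j^*\le(H_{j+1}/H_j)\,\theta_{j+1}^*$. Hence $m_{j+1}\le3H^{1/r}m_j$.

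We show by induction that $c\ge Km_j$ after round $j\ge1$. Before round $j+1$, the learner needs, for each $(s,a)$, a policy that uses this pair at least $m_j(s,a)$ times with probability at least $1/(440S)$. For $j=0$, any stationary policy with $\pi(s)=a$ will do. For $j\ge1$, Lemma~\ref{lem:visits}(a) shows that some stationary policy achieves this count within $H_j$ steps with probability at least $1/(110S)$. By Lemma~\ref{lem:model} for horizon $H_j$, such probabilities in $M$ and $\widehat M$ differ by at most $1/(440S)$. So it suffices to choose the stationary policy that maximizes the $1/(220S)$-quantile of this count in $\widehat M$.

The learner runs each chosen policy for $\ceil{2640SKH^{1/r}}$ episodes. It is likely that $3KH^{1/r}$ of them achieve the count, which gives $c(s,a)\ge Km_{j+1}(s,a)$. After round $r$, Lemma~\ref{lem:model} applies with $H_r=H$.
\end{proof}

Finally, we record the bound for short horizons used in the introduction. It follows from standard layer-by-layer exploration. Since $\ceil{S/r}\le\alpha(S,r)$, it also covers the horizons $H<4S$ omitted above when $S$ is fixed.

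\begin{proposition}\label{prop:short}
For all $H$ and $r$, a total of $(SH/\epsilon)^{O(S)}A^{\ceil{S/r}}\ln(A/\delta)$ episodes in $r$ rounds suffices to find an $\epsilon$-optimal policy with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
Assume $r\le S$, and let $k=\ceil{S/r}$ and $p=\epsilon/(10SH)$. Choose $K'=O(p^{-2}\ln(SA/\delta))$ so that, with probability at least $1-\delta/2$, the first $K'$ entries of every tape estimate all its probabilities and its mean reward within $p/4$.

Call an initial state or a transition \emph{heavy} if its probability is at least $p$. The \emph{depth} of a state of $\cS$ is the length of a shortest heavy path to it from a heavy initial state. A finite depth is less than $S$. Call an initial state or a transition \emph{verified} if $K'$ entries of its tape have been read and its frequency among them is at least $p/2$. Its probability is then at least $p/4$.

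The first round uses all sequences of $k$ actions. In each later round, for each state that has a verified path from a verified initial state, the learner takes the actions of a shortest such path and appends all sequences of $k$ actions. Sequences are cut or padded to length $H$, and each is used for $O(K'(4/p)^S)$ episodes.

We claim that after round $i$, every pair at depth less than $\min\{ik,H\}$ has $K'$ samples. Suppose this holds for $i\ge0$, and consider a pair at a state of depth $D$ with $ik\le D<\min\{(i+1)k,H\}$. If $i\ge1$, the first $ik$ transitions of its shortest heavy path are verified. So some sequence of round $i+1$ samples the pair within $D+1$ steps, with probability at least $(p/4)^S$. The same is true directly for $i=0$. By a Chernoff bound, the induction succeeds in all rounds with probability at least $1-\delta/2$.

After $r$ rounds, every pair at a finite depth less than $H$ has $K'$ samples. Build a model from the first $K'$ samples, sending all pairs with fewer samples to $\bot$ with reward zero. Under any policy, the true process reaches a state of $\cS$ outside these depths before time $H$ with probability at most $HSp$. Until then, the two processes can be coupled with total failure probability at most $HSp/4$, and the mean rewards differ in total by at most $Hp/4$. Returns lie in $[0,1]$ in both models, as in Lemma~\ref{lem:model}. So all values differ by at most $\epsilon/2$, and an optimal policy of the model is $\epsilon$-optimal.
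\end{proof}

\begin{thebibliography}{WDYK20}
\bibitem[BLM26]{BLM26} I.~Barnea, O.~Levy, and Y.~Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.
\bibitem[Che26]{Che26} Y.~Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.
\bibitem[Cla95]{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.
\bibitem[HCZ+22]{HCZ22} J.~Huang, J.~Chen, L.~Zhao, T.~Qin, N.~Jiang, and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. In \emph{ICLR}, 2022.
\bibitem[JA18]{JA18} N.~Jiang and A.~Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. In \emph{COLT}, 2018.
\bibitem[LWY21]{LWY21} Y.~Li, R.~Wang, and L.~F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. In \emph{FOCS}, 2021. arXiv:2111.00633.
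\bibitem[Nem94]{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10(4), 1994.
\bibitem[Put94]{Put94} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem[Rei85]{Rei85} R.~Reischuk. Probabilistic parallel algorithms for sorting and selection. \emph{SIAM Journal on Computing}, 14(2), 1985.
\bibitem[WDYK20]{WDYK20} R.~Wang, S.~S. Du, L.~F. Yang, and S.~M. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.
\bibitem[XLD+22]{XLD22} C.~Xiao, I.~Lee, B.~Dai, D.~Schuurmans, and C.~Szepesv\'ari. The curse of passive data collection in batch reinforcement learning. In \emph{AISTATS}, 2022.
\bibitem[ZJD22]{ZJD22} Z.~Zhang, X.~Ji, and S.~S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. In \emph{COLT}, 2022. arXiv:2203.12922.
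\bibitem[ZJZJ22]{ZJZJ22} Z.~Zhang, Y.~Jiang, Y.~Zhou, and X.~Ji. Near-optimal regret bounds for multi-batch reinforcement learning. In \emph{NeurIPS}, 2022.
\bibitem[ZZFD26]{ZZFD26} R.~Zhou, Z.~Zhang, M.~Fazel, and S.~S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
\end{thebibliography}
\end{document}
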